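# Robust Estimation of Target Means in Mixture Populations Reduces to Learning a Bounded Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobank studies often transfer outcome information from $L$ labeled sources to an unlabeled target that is roughly a mixture of them. Existing guarantees start from an assumed accuracy of density ratio estimates or of chosen features. They do not say what *must* be learned about the sources. We answer this question for target means through a reduction, the **Bounded Outcome Surrogate from Sources** (BOSS).

Consider any estimator that uses $N$ records per source and $n$ target records. Suppose its error is at most $r$ on every mixture, even when an adversary who sees all the data replaces a fraction $s\ge 1/n$ of the target records. From $n$ further unlabeled records per source, BOSS learns one bounded function of the covariates whose target average has error $O(L^{3/2}r)$. No overlap, smoothness or identifiability of the weights is assumed. For fixed $L$ and $n\le N$, the minimax risk over any class of sources is therefore that of a source-only learning problem, up to constants and a doubling of $N$.

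For $s\ge n^{-1/2}$, boosting gives error $O(r)$ at any fixed confidence level, using $O(s^{-2}\log L)$ times more source data. If the estimator only withstands Huber contamination, the multiplier is $O(n\log L)$, and the factor $n$ is necessary. Finally, we determine the minimax rate under adversarial replacement for two unknown Hölder sources of smoothness at most one, when $n\le N$.

## 1 Introduction

Biobanks linked to electronic health records hold labeled data on a few large populations. The populations for which risk estimates are needed are often unlabeled and match none of them. Zhan et al. (2024) proposed to model such a target as an approximate mixture of the sources. Their method, DORM, learns density ratios between the sources, fits mixing weights to the target covariates, and adds a group adversarial step. Its guarantees assume overlap, a well-conditioned information matrix and convergent density ratio estimates. The authors leave robustness to a misspecified covariate mixture as an open problem. Behind that problem lies a basic question: what has to be learned about the sources before robust transfer becomes possible?

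One line of work gives sufficient conditions. Mansour et al. (2008) combine source predictors using the source densities. Lipton et al. (2018) and Dussap et al. (2023) estimate mixing weights by matching the means of given features, the latter under contamination. Kim et al. (2022) learn one imputation function that competes with propensity scoring under covariate shift. None of these results excludes that an entirely different method does much better.

A second line gives necessary and sufficient conditions when the sources are known. The possible targets then form a convex model, and a two-point modulus determines the minimax risk of a linear functional (Donoho and Liu, 1991). The sample average of a suitable function attains it up to a constant (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). With unknown sources the model is in general not convex, and that function is not available.

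Unknown sources do change the problem. Hypotheses about the target can be tested with far fewer observations than density estimation needs (Gerber and Polyanskiy, 2024; Gerber et al., 2023a,b). In Gaussian mean testing, contamination can erase such savings (Diakonikolas et al., 2017; Canonne et al., 2023). These results concern particular models. General reductions from tests to predictors exist, but they lose polynomial factors in the sample size (Kothari and Livni, 2018) or do not count the samples needed to find the predictor (Marcussen et al., 2024).

### 1.1 Our results and contributions

We turn any estimator of a target mean into a *surrogate*, a function of one individual's covariates that is trained on the sources alone. The target sample then enters only through the average of this function.

First, we characterize the minimax risk under adversarial replacement for every class of sources (Theorem 1). For fixed $L$ and $n\le N$, the reduction loses a constant in error and a factor of two in source data. The sources may have different outcome models, disjoint supports or linearly dependent covariate laws. The result extends to mean vectors of any dimension and to bounded, well-conditioned linear risk models.

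Second, we remove the dependence of the error on $L$, at a cost in source data that is logarithmic in $L$ (Theorem 2). This also covers estimators that are robust only to Huber contamination. For those, the reduction runs in polynomial time and makes them robust to adversarial replacement. It then needs about $n$ times more source data, which is unavoidable (Theorem 3).

Finally, the characterization turns lower bounds for learning into lower bounds for every adaptation method. We use it to find the minimax rate for two Hölder sources (Theorem 4). As contamination grows, the required source sample size moves from that of two-sample testing to that of density estimation.

## 2 BOSS: Definition and Identification

### 2.1 The contaminated joint-mixing assumption

Source $l\in[L]$, with $L\ge2$, generates records $(X,Y)$ with $X\in\mathcal X$ and $Y\in[0,1]$. Its covariate law is $P_l$ and its outcome mean is $\theta_l$. The source data $D$ consist of $N$ independent records per source, some possibly unlabeled, and any auxiliary randomness.

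For $\rho$ in the simplex $\Delta_L$, write $P_\rho=\sum_l\rho_lP_l$. Under the joint-mixing assumption of Zhan et al. (2024), the target has covariate law $P_\rho$ and outcome mean $\theta^\top\rho$. This mean is our estimand. Replacing $Y$ by another bounded function of the record gives regression moments or the risk of a fixed predictor.

An estimator is a bounded function $T(D,x)$ of the source data and the target covariates $x\in\mathcal X^n$. Fix $s=m/n$ with $m\in[n]$. Let $H_j(x)$ be the set of samples that differ from $x$ in at most $j$ entries, and write $\|Z\|=(\mathbb EZ^2)^{1/2}$. The risk under **adversarial replacement** is

$$
r_s(T)=\sup_{\rho\in\Delta_L}\Big\|\sup_{x\in H_m(\mathbf X)}|T(D,x)-\theta^\top\rho|\Big\|,\qquad \mathbf X\sim P_\rho^{\,n}.
$$

The risk under **Huber contamination** is

$$
r_s^{\rm H}(T)=\sup_{\rho,\,Q}\big\|T(D,\mathbf X)-\theta^\top\rho\big\|,\qquad \mathbf X\sim\{(1-s)P_\rho+sQ\}^n .
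$$

In both cases $\mathbf X$ is independent of $D$. The second model corresponds to the jointly contaminated mixture of Zhan et al. (2024). The mean of such a contaminated target differs from $\theta^\top\rho$ by at most $s$.

### 2.2 The surrogate loss

For a bounded $\varphi:\mathcal X\to\mathbb R$, write $P\varphi=\int\varphi\,dP$ and $\operatorname{osc}(\varphi)=\sup\varphi-\inf\varphi$. Let $\operatorname{sd}_\rho$ and $\operatorname{sd}_l$ denote standard deviations under $P_\rho$ and $P_l$. Define

$$
\mathcal L(\varphi)=\max_l|P_l\varphi-\theta_l|+n^{-1/2}\sup_\rho\operatorname{sd}_\rho(\varphi)+s\operatorname{osc}(\varphi).
\tag{1}
$$

All three terms are properties of the sources. The last plays the role of Hampel's (1974) gross-error sensitivity. A good surrogate need not predict any individual's outcome. It only has to be stable and have the right mean in each source.

### 2.3 Identification of the target mean

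**Proposition 1.** *For a fixed $\varphi$, the estimator $T_\varphi(x)=n^{-1}\sum_i\varphi(x_i)$ satisfies $r_s(T_\varphi)\le\mathcal L(\varphi)$ and $r_s^{\rm H}(T_\varphi)\le2\mathcal L(\varphi)$.*

One surrogate thus serves all future mixtures. The rest of the paper proves the converse.

## 3 Estimation procedures of BOSS

### 3.1 Stabilizing the initial estimator

Given $T$, and suppressing $D$ from the notation, put

$$
F(x)=\frac1m\sum_{j=0}^{m-1}\ \inf_{x'\in H_j(x)}T(x').
\tag{2}
$$

This turns resistance to $m$ replacements into low sensitivity to each single replacement. The idea comes from reductions of privacy to robustness (Asi et al., 2023; Hopkins et al., 2023).

### 3.2 Pseudo-values on simulated targets

Draw an array of independent covariates $X_{il}\sim P_l$, for $i\in[n]$ and $l\in[L]$, independently of $D$. Given $w\in\Delta_L$, draw labels $\sigma_1,\dots,\sigma_n$ independently from $w$. Then $Z^\sigma=(X_{1\sigma_1},\dots,X_{n\sigma_n})$ is a simulated sample from $P_w$.

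Let $G_w=\mathbb E_\sigma F(Z^\sigma)$, where only the labels are averaged. Let $G_{w,i}(x)$ be the same average with the $i$th entry replaced by the point $x$. With $\pi$ the Dirichlet$(2,\dots,2)$ law, the BOSS surrogate is

$$
\widehat\varphi(x)=\int\Big[G_w+\sum_{i=1}^n\{G_{w,i}(x)-G_w\}\Big]\,d\pi(w).
\tag{3}
$$

The bracket is a version of Tukey's jackknife pseudo-value. Averaging over labels controls its variance, as in bagging (Soloff et al., 2024). Averaging over $w$ controls its bias through an integration by parts, as in the fingerprinting lemma (Bun et al., 2017). The construction needs neither $\theta$ nor the risk of $T$.

### 3.3 Boosting over many sources

When $L$ is large, we keep weights on ordered pairs of sources. In each round, the two marginals of these weights define two mixtures. We apply (3) to this two-source problem on fresh data, and raise the weight of pairs whose outcome difference the new score underestimates. The final surrogate averages the scores.

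Under Huber contamination we omit (2). We instead use simulated contamination to cancel the difference between the two mixtures wherever the running score is already large. This forces $T$ to find information elsewhere. The scheme draws on boosting (Freund and Schapire, 1997) and the hard-core lemma (Impagliazzo, 1995). Appendix A.3 specifies it fully.

## 4 Theoretical Justification

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. We assume that the suprema and infima below are measurable, as they are when $\mathcal X$ is countable.

**Lemma 1.** *Let $O(x)$ be the oscillation of $T$ on $H_m(x)$. The function (2) satisfies $\inf_{H_m(x)}T\le F(x)\le T(x)$. For every $x'\in H_1(x)$, it satisfies $|F(x')-F(x)|\le O(x)/m$.*

**Lemma 2.** *Let $F(D,x)$ be any bounded function, with $D$ any random element independent of the array. Suppose that $\theta\in\mathbb R^L$ satisfies $\|F(D,\mathbf X)-\theta^\top\rho\|\le r$ for all $\rho$, where $\mathbf X\sim P_\rho^n$. Then the function (3) satisfies, for every $l$,*

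$$
\|P_l\widehat\varphi-\theta_l\|\le CLr,\qquad \|\operatorname{sd}_l(\widehat\varphi)\|\le C\sqrt{Ln}\,r .
$$

*Moreover, $\max_{l,l'}|\theta_l-\theta_{l'}|\le6\sqrt n\,r$.*

Together these lemmas control all three terms of (1).

**Theorem 1.** *For every estimator $T$ and all sources, the surrogate (2)–(3) uses $N+n$ records per source and satisfies*

$$
\|\mathcal L(\widehat\varphi)\|\le CL^{3/2}\,r_s(T).
$$

*Consequently, let $\mathcal P$ be any class of $L$-tuples of sources, and define*

$$
\mathcal R(N)=\inf_T\sup_{\mathcal P}r_s(T),\qquad \mathcal S(N)=\inf_{\widehat\varphi}\sup_{\mathcal P}\|\mathcal L(\widehat\varphi)\|,
$$

*where the second infimum is over all learners that use $N$ records per source and no target data. If $n\le N$, then*

$$
\mathcal R(2N)\le\mathcal S(2N)\le CL^{3/2}\,\mathcal R(N).
\tag{4}
$$

The estimator $T$ may use the target sample in any way, including self-training, adversarial alignment or refitting density ratios. The first bound holds separately for each tuple of sources, so BOSS inherits any adaptivity of $T$ to favorable sources.

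**Corollary 1.**

*(i) Let $L=2$ and $\theta=(0,1)$. If $r_s(T)\le r\le c$ for a known $r>0$, then $N+n$ records per source suffice to learn a classifier $f:\mathcal X\to[0,1]$ with $\mathbb E(P_2f-P_1f)\ge cs/r$.*

*(ii) Let $\theta_l\in\mathbb R^q$, and define $r_s$ with the Euclidean norm. From $2(N+n)$ records per source one can learn $\widehat\varphi:\mathcal X\to\mathbb R^q$ with $r_s(T_{\widehat\varphi})\le CL^2r_s(T)$, whatever $q$ is.*

*(iii) Let $A$ be a subvector of $X$ with $|A|_2\le C_A$ on $\mathcal X$ and $P_l(AA^\top)\succeq c_AI$ for all $l$. Suppose some estimator of the least squares coefficient of $Y$ on $A$ in the mixture has risk $r$ under adversarial replacement. Then an estimator of the form $\widehat\Sigma^{-1}n^{-1}\sum_i\widehat\varphi(x_i)$, using $2(N+n)$ records per source, has risk $\lesssim L^2(r+s+n^{-1/2})$. Here $\widehat\Sigma$ is the target Gram matrix with truncated eigenvalues, and the constant depends on $c_A$ and $C_A$.*

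Part (i) shows that some classification of the sources, the first step of DORM, is necessary for resisting adversarial replacement. Full density ratios need not be estimated, since by Proposition 1 a small value of (1) suffices.

The next theorem removes the dependence of the error on $L$.

**Theorem 2.** *Let $r>0$ and $\delta\in(0,1/2)$ be given, and suppose one of the following holds.*

*(a) $r_s(T)\le r$, $s\ge n^{-1/2}$ and $K=\lceil s^{-2}\log(2L/\delta)\rceil$.*

*(b) $r_s^{\rm H}(T)\le r$ and $K=\lceil n\log(2L/\delta)\rceil$.*

*Then a learner using $CK(N+n)$ records per source and no target data achieves $\mathcal L(\widehat\varphi)\le Cr$ with probability at least $1-\delta$. In case (b), the number of calls to $T$ and of other operations is polynomial in $n$, $L$ and $\log(1/\delta)$.*

Neither case enlarges the target sample. The greater source cost in (b) is intrinsic.

**Theorem 3.** *Fix a rational $s\in(0,1/8]$. For all large $n=N$ with $sn$ an integer, there is a class of two sources on which some estimator has $r_s^{\rm H}(T)\le2\sqrt s$. Yet any learner that achieves $\mathcal L(\widehat\varphi)\le1/10$ with probability $1-s$ throughout this class needs at least $3s^3n^2$ records per source.*

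We finally apply (4) to a nonparametric class. Fix $\alpha\in(0,1]$ and $d\ge1$. Let $\mathcal P_\varepsilon$ consist of the pairs of densities on $[0,1]^d$ with

$$
p_l\le2,\qquad |p_l(x)-p_l(y)|\le|x-y|_\infty^\alpha,\qquad \int|p_1-p_2|\ge\varepsilon .
$$

Let $Y=0$ in source 1 and $Y=1$ in source 2, so that the estimand is the mixing weight.

**Theorem 4.** *Let $\varepsilon\le\varepsilon_0(\alpha,d)$, $k=\varepsilon^{-d/\alpha}$ and $n\le N$. With constants depending only on $\alpha$ and $d$, the minimax risk over $\mathcal P_\varepsilon$ under adversarial replacement is*

$$
\mathcal R(N)\asymp\min\left\{1,\ \Big(s+\frac1{\sqrt n}\Big)\Big(\frac1\varepsilon+\frac1{\varepsilon^2}\sqrt{\frac kN}\Big)+\frac{sk}{N\varepsilon^2}\right\}.
\tag{5}
$$

Take $n=N$. With negligible contamination, $s=1/n$, consistent transfer is possible exactly when $N\gg\varepsilon^{-2-d/(2\alpha)}$. This is the sample size of two-sample testing, in agreement with Gerber and Polyanskiy (2024). With $s=\eta\varepsilon$ for a small fixed $\eta$, error of order $\eta$ requires $N\gtrsim\varepsilon^{-2-d/\alpha}$. This is the sample size for estimating the densities to accuracy $\varepsilon$.

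## 5 Discussion

For fixed $L$ and sources at least as large as the target, estimating a target mean under adversarial replacement is equivalent to learning a function with a small value of (1). This gives a training objective that needs no target data, and a general route to lower bounds.

The results have limits. The infimum in (2) may be hard to compute, so Theorems 1 and 2(a) are statistical statements. We do not claim that their powers of $L$ and $s$ are optimal. The equivalence (4) does not cover $n\gg N$, where the target sample may itself reveal the sources. The lower bound in Theorem 4 is proved for adversarial replacement only. Extending the reduction to the excess risk of general nonlinear predictors remains open.

## Appendix A: Proofs

### A.1 Proposition 1 and the lemmas

**Proof of Proposition 1.** On a clean sample, the first two terms of (1) bound the bias and standard deviation of $T_\varphi$. Replacing $m$ entries moves $T_\varphi$ by at most $s\operatorname{osc}(\varphi)$. A Huber sample is a clean sample with a Binomial$(n,s)$ number of entries replaced. The replaced fraction has norm at most $s+\sqrt{s/n}\le2s$. ∎

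**Proof of Lemma 1.** The first claim is immediate. Put $T_j(x)=\inf_{H_j(x)}T$. Inclusion of balls gives $T_j(x')\ge T_{j+1}(x)$, and also $T_j(x')\le T_{j-1}(x)$ for $j\ge1$. Summing over $j$,

$$
T_m(x)-T(x)\le m\{F(x')-F(x)\}\le T(x')-T_{m-1}(x).
$$

Both ends are at most $O(x)$ in absolute value. ∎

**Proof of Lemma 2.** *Step 1: leave-one-out errors.* Fix $D$, an interior point $w$ and a source $l$. Put $e_i=G_{w,i}(X_{il})-P_lG_{w,i}$. Let $F=\sum_{S\subseteq[n]}F_S$ be the Hoeffding decomposition under $P_w^n$, and let $v$ be the variance of $F$ under this law. For $\sigma\in[L]^S$, define $w^\sigma=\prod_{i\in S}w_{\sigma_i}$ and

$$
W_{S,\sigma}=\int F_S\,d\bigotimes_{i\in S}(\delta_{X_{i\sigma_i}}-P_{\sigma_i}),\qquad c_{S,\sigma}=\int F_S^2\,d\bigotimes_{i\in S}P_{\sigma_i}.
$$

Since $F_S$ integrates to zero against $P_w$ in each argument,

$$
G_w=\sum_{S,\sigma}w^\sigma W_{S,\sigma}.
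\tag{6}
$$

Each $W_{S,\sigma}$ has conditional mean zero in every array entry it involves, and different pairs $(S,\sigma)$ involve different sets of entries. The terms of (6) are therefore orthogonal. Also, $\mathbb EW_{S,\sigma}^2\le c_{S,\sigma}$ and $\sum_{S\ne\emptyset}\sum_\sigma w^\sigma c_{S,\sigma}=v$.

We have $G_w=\sum_{l'}w_{l'}G_{w,i}(X_{il'})$, and the function $G_{w,i}$ does not involve row $i$. Hence $w_le_i$ is $G_w$ minus its average over $X_{il}$. This is the sum of the terms of (6) with $i\in S$ and $\sigma_i=l$.

A term in which $\sigma$ takes the value $l$ exactly $j$ times appears for $j$ values of $i$, and has $w^\sigma\le w_l^j$. By orthogonality,

$$
\sum_i\mathbb Ee_i^2\le v\max_{j\ge1}jw_l^{j-2}\le\frac v{w_l(1-w_l)},\qquad
\mathbb E\Big(\sum_ie_i\Big)^2\le v\max_{j\ge1}j^2w_l^{j-2}\le\frac{2v}{w_l(1-w_l)^2}.
\tag{7}
$$

Here we used $jt^{j-1}\le\sum_{i\le j}t^{i-1}$ and $j^2t^{j-1}\le2\sum_{i\le j}it^{i-1}$ for $t\in(0,1)$. After averaging over $D$, we may replace $v$ by $r^2$. Under $\pi$ we have $w_l\sim\text{Beta}(2,2L-2)$, so

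$$
\int\frac{d\pi}{w_l}=2L-1,\qquad \int\frac{d\pi}{\sqrt{w_l}(1-w_l)}\le\int\Big(\frac1{\sqrt{w_l}}+\frac1{1-w_l}\Big)d\pi\le\sqrt{2L}+3.
\tag{8}
$$

*Step 2: standard deviation.* Since $\mathbb E\operatorname{sd}_l(G_{w,i})^2=\mathbb Ee_i^2$, the Minkowski and Cauchy–Schwarz inequalities, with (7) and (8), give

$$
\|\operatorname{sd}_l(\widehat\varphi)\|\le\int\Big(n\sum_i\mathbb Ee_i^2\Big)^{1/2}d\pi\le C\sqrt{Ln}\,r.
$$

*Step 3: bias.* Let $\partial_l$ differentiate in $w$ along the vector from $w$ to the $l$th vertex. The product rule gives $\partial_lG_w=\sum_i\{G_{w,i}(X_{il})-G_w\}$. Put $E(w)=G_w-\theta^\top w$. Jensen's inequality gives $\|E(w)\|\le r$, and

$$
P_l\widehat\varphi-\theta_l=\int(E+\partial_lE)\,d\pi-\int\sum_ie_i\,d\pi .
$$

The vector field defining $\partial_l$ has divergence $1-L$. The density of $\pi$ vanishes on the boundary, and its logarithm has $\partial_l$-derivative $1/w_l-L$. Integration by parts yields

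$$
\int(E+\partial_lE)\,d\pi=\int E(w)\,(2L-1/w_l)\,d\pi .
$$

This has norm at most $4Lr$. By (7) and (8), the remaining integral has norm at most $C\sqrt L\,r$.

*Step 4: the range of $\theta$.* Let $g(t)$ be the mean of $F$ under $\{tP_l+(1-t)P_{l'}\}^n$. The score of the $n$ Bernoulli$(t)$ source labels has variance $n/\{t(1-t)\}$. By Cauchy–Schwarz, $|g'(t)|\le r\sqrt{n/\{t(1-t)\}}$. Integration gives $|\theta_l-\theta_{l'}|\le4\sqrt n\,r+2r\le6\sqrt n\,r$. ∎

### A.2 Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $r=r_s(T)$. By Lemma 1, $F$ satisfies the hypothesis of Lemma 2. Bounding a maximum of squares by their sum,

$$
\big\|\max_l|P_l\widehat\varphi-\theta_l|\big\|\lesssim L^{3/2}r,\qquad \big\|\max_l\operatorname{sd}_l(\widehat\varphi)\big\|\lesssim L\sqrt n\,r.
$$

For any $\varphi$, the law of total variance and the last claim of Lemma 2 give

$$
\sup_\rho\operatorname{sd}_\rho(\varphi)\le\max_l\operatorname{sd}_l(\varphi)+2\max_l|P_l\varphi-\theta_l|+6\sqrt n\,r.
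\tag{9}
$$

By Lemma 1, $|G_{w,i}(x)-G_w|\le\mathbb E_\sigma O(Z^\sigma)/m$ for every $x$. Since $\|O(Z^\sigma)\|\le2r$,

$$
\operatorname{osc}(\widehat\varphi)\le\Omega:=\frac2s\int\mathbb E_\sigma O(Z^\sigma)\,d\pi,\qquad \|\Omega\|\le\frac{4r}s.
\tag{10}
$$

This proves the first claim, and the argument holds for any vector $\theta\in\mathbb R^L$. The second inequality of (4) follows. The first is Proposition 1, after truncating the estimator to $[0,1]$. ∎

**Proof of Corollary 1.** (i) Let $S=Cr$ bound $\|\mathcal L(\widehat\varphi)\|$, and put $\tau=2S/s$. Take $f=(\widehat\varphi-\inf\widehat\varphi)/\tau$ if $\operatorname{osc}(\widehat\varphi)\le\tau$, and $f=0$ otherwise. The first case has probability at least $3/4$. So for $S\le1/8$,

$$
\mathbb E(P_2f-P_1f)\ge(3/4-2S)/\tau\ge s/(4S).
$$

(ii) On an independent block of data, run $T$ on a sample from each source to obtain $\widehat\theta_1,\dots,\widehat\theta_L$. For each $\rho$, the distance from $\sum_l\rho_l\theta_l$ to their span has norm at most $r_s(T)$. Condition on this block, and take an orthonormal basis of the span. Apply Theorem 1 and Proposition 1 to each of the at most $L$ coordinates of $T$ in this basis, using a common array. Summing the squared errors proves the claim.

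(iii) Write $\beta=\Sigma_\rho^{-1}b_\rho$, where $\Sigma_\rho$ and $b_\rho$ are the means of $AA^\top$ and $AY$ in the mixture. Let $\widehat\Sigma$ be the Frobenius projection of the target Gram matrix onto $\{c_AI\preceq\Sigma\preceq C_A^2I\}$. Its risk is $\lesssim s+n^{-1/2}$.

Project the given estimator onto the ball of radius $C_A/c_A$ and multiply it by $\widehat\Sigma$. This estimates $b_\rho$ with risk $\lesssim r+s+n^{-1/2}$. Part (ii) turns it into a surrogate average $\widehat b$. The claim follows from

$$
\widehat\Sigma^{-1}\widehat b-\beta=\widehat\Sigma^{-1}\{\widehat b-b_\rho+(\Sigma_\rho-\widehat\Sigma)\beta\}.\qquad∎
$$

### A.3 Theorem 2

We use a second-order multiplicative weights bound in the style of Cesa-Bianchi et al. (2007).

**Lemma 3.** *Let $\mathcal F_0\subseteq\mathcal G_1\subseteq\mathcal F_1\subseteq\mathcal G_2\subseteq\cdots$ be $\sigma$-fields. For $j\in[J]$, let $g_t(j)$ be $\mathcal F_t$-measurable with $|g_t(j)|\le\Lambda/2$. Let $p_t$ be the probability vector proportional to $\prod_{u<t}\{1-g_u(j)/\Lambda\}^{-1}$. Suppose that for a constant $\zeta\ge0$ and all $t$,*

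$$
\mathbb E\Big[\sum_jp_t(j)\{g_t(j)+2g_t(j)^2/\Lambda\}\Bigm|\mathcal F_{t-1}\Big]\le\zeta .
\tag{11}
$$

*Then with probability at least $1-\delta$, for all $j$,*

$$
\frac1K\sum_{t\le K}\mathbb E[g_t(j)\mid\mathcal G_t]\le\zeta+\frac{2\Lambda}K\log\frac{2J}\delta .
$$

*Proof.* Let $\Pi(j)=\prod_{t\le K}\{1-g_t(j)/\Lambda\}^{-1}$. Let $\bar\Pi(j)$ be the same product with $\mathbb E[g_t(j)\mid\mathcal G_t]$ in place of $g_t(j)$. Since $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$, condition (11) gives $\mathbb E\sum_j\Pi(j)\le Je^{K\zeta/\Lambda}$. Each ratio $\bar\Pi(j)/\Pi(j)$ has mean one. By Markov's inequality, with probability at least $1-\delta$ all $j$ satisfy $\bar\Pi(j)\le(2J/\delta)^2e^{K\zeta/\Lambda}$. Now use $(1-z)^{-1}\ge e^z$. ∎

**Common setup.** Run $T$ on $C\log(2L/\delta)$ independent blocks, with the target simulated from each source in turn, and take medians. With probability at least $1-\delta/3$, this estimates all $\theta_l$ within $2r$. The hypothesis on $T$ then holds for the estimated vector with $3r$ in place of $r$. We may therefore assume that $\theta$ is known.

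We apply Lemma 3, with confidence parameter $\delta/3$, to the $L^2$ ordered pairs $(l,l')$. In round $t$, let $a$ and $b$ be the two marginals of $p_t$, and put $\Delta=\theta^\top(a-b)$. We build a score $\psi_t$ from fresh data, including a fresh copy of $D$. We then draw one fresh $X_l\sim P_l$ per source to compute the gains. The $\sigma$-field $\mathcal G_t$ contains everything before this last draw.

Expectations within a round are conditional on earlier rounds. Let $C_1\ge1$ be such that, for two sources, the bounds of Lemma 2 are at most $C_1r$ and $C_1\sqrt n\,r$.

**Case (a).** Apply (2)–(3) to the two laws $P_a,P_b$, obtaining $\varphi$ and the bound $\Omega$ of (10). Put $\psi_t=2\varphi$ if $\Delta>0$ and $\Omega\le8r/s$, and put $\psi_t=0$ otherwise. Since $\Pr(\Omega\le8r/s)\ge3/4$ and $\|(P_a-P_b)\varphi-\Delta\|\le2C_1r$,

$$
\mathbb E(P_a-P_b)\psi_t\ge\Delta-4C_1r.
$$

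Take $g_t(l,l')=\theta_l-\theta_{l'}-\psi_t(X_l)+\psi_t(X_{l'})$. Lemma 2 and (10), applied to $P_l,P_{l'}$, show that $|\theta_l-\theta_{l'}|\le4r/s+2C_1r$. Hence $|g_t|\lesssim r/s$, and (11) holds with $\Lambda=Cr/s^2$ and $\zeta=Cr$.

Let $\bar\psi=K^{-1}\sum_t\psi_t$. By Lemma 3, the numbers $P_l\bar\psi-\theta_l$ differ from one another by at most $Cr$. By Hoeffding's inequality, $K$ more records estimate $P_1\bar\psi$ within $Cr$, with probability at least $1-\delta/3$. Subtract this estimate from $\bar\psi$ and add $\theta_1$.

The result has bias at most $Cr$ and oscillation at most $16r/s$. Since $n^{-1/2}\le s$, the middle term of (1) is at most the last. This proves (a).

**Case (b).** Set

$$
C_0=8C_1,\qquad \kappa=C_0r,\qquad \tau=4(4C_1+1)C_0^2\,r/s,\qquad B=\tau sn .
$$

Then $B\ge\tau$ and $B\asymp nr$. Let $\Psi_t=\sum_{u\le t}\psi_u$, and in round $t$ define

$$
\omega^\pm(x)=\frac{e^{\pm\Psi_{t-1}(x)/B}}{e^{\pm\Psi_{t-1}(x)/B}+e^{-(t-1)\tau/B}},\qquad \mu^+=P_b(1-\omega^+),\qquad \mu^-=P_a(1-\omega^-).
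$$

Write $\bar P=(P_a+P_b)/2$ and $\bar\theta=\theta^\top(a+b)/2$.

*Step 1: the score.* We construct $\psi=\psi_t$ with $|\psi|\le B$, $\mathbb E\bar P\psi^2\lesssim nr^2$ and

$$
\Delta-\mathbb E\{P_a(\omega^-\psi)-P_b(\omega^+\psi)\}-\tfrac\tau4(\mu^++\mu^-)\le Cr .
\tag{12}
$$

If $\Delta\le4\kappa$, take $\psi=0$. Otherwise put $h=\kappa/\Delta<1/4$ and

$$
U=hP_a+h(1-\omega^+)P_b+(1-h-h\mu^+)\bar P,\qquad V=hP_b+h(1-\omega^-)P_a+(1-h-h\mu^-)\bar P .
$$

Here $(1-\omega^+)P_b$ is the measure with density $1-\omega^+$ relative to $P_b$. A draw from $U$ or $V$ costs at most two source records, because a rejected draw is replaced by one from $\bar P$. Both laws dominate $\bar P/2$, and

$$
U-V=h\{\omega^-P_a-\omega^+P_b+(\mu^--\mu^+)\bar P\}.
\tag{13}
$$

Let $F$ be $T$ truncated to $[\bar\theta-\kappa/2,\bar\theta+\kappa/2]$. Apply (3) to $F$ and the two laws $U,V$, obtaining $\varphi$. Assign the values $\bar\theta+\kappa/2$ and $\bar\theta-\kappa/2$ to $U$ and $V$. Because of the truncation, Lemma 2 always applies with error $\kappa$. So

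$$
\mathbb E\operatorname{Var}_U\varphi\lesssim nr^2,\qquad \mathbb E(U-V)\varphi\ge-2C_1\kappa .
\tag{14}
$$

Suppose first that $h\max(\mu^+,\mu^-)\le s/C_0$. For $z\in[0,1]$, the law $zU+(1-z)V$ is a Huber contamination, at some level $\gamma\le s/C_0$, of a mixture with outcome mean $\bar\theta+\kappa(z-\frac12)/(1-\gamma)$. This mean is within $\kappa\gamma\le r$ of $\bar\theta+\kappa(z-\frac12)$. The contaminating law depends only on earlier rounds. Hence Lemma 2 applies with error $2r$, and

$$
\mathbb E(U-V)\varphi\ge\kappa-4C_1r=\kappa/2 .
\tag{15}
$$

In the opposite case, the choice of $\tau$ gives $\frac\tau4(\mu^++\mu^-)\ge(4C_1+1)\Delta$.

Now draw $X^\circ\sim\bar P$ and put $\psi^\circ=2\{\varphi-\varphi(X^\circ)\}$. Then $\mathbb E\bar P\psi^\circ=0$ and $\mathbb E\bar P(\psi^\circ)^2\le16\,\mathbb E\operatorname{Var}_U\varphi$. By (13),

$$
\mathbb E\{P_a(\omega^-\psi^\circ)-P_b(\omega^+\psi^\circ)\}=\frac2h\,\mathbb E(U-V)\varphi .
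$$

This is at least $\Delta$ in the first case, by (15), and at least $-4C_1\Delta$ in the second, by (14). In both cases the left side of (12) is nonpositive for $\psi^\circ$. Let $\psi$ be $\psi^\circ$ truncated to $[-B,B]$. Since $|\psi-\psi^\circ|\le(\psi^\circ)^2/B$, inequality (12) follows.

*Step 2: the gains.* Define $u_t^\pm=\pm\omega^\pm\psi_t+\psi_t^2/B-(1-\omega^\pm)\tau/2$ and

$$
g_t(l,l')=\theta_l-\theta_{l'}+u_t^-(X_l)+u_t^+(X_{l'})+\{\psi_t(X_l)^2+\psi_t(X_{l'})^2\}/B .
$$

Since $|\theta_l-\theta_{l'}|\le6\sqrt n\,r\le B$, we have $|g_t|\le8B$ and

$$
g_t^2\lesssim nr^2+\psi_t(X_l)^2+\psi_t(X_{l'})^2+\tau^2\{2-\omega^-(X_l)-\omega^+(X_{l'})\}.
$$

Take $\Lambda$ to be a large constant multiple of $B$. The last term then contributes at most $\frac\tau4(\mu^++\mu^-)$ to the left side of (11). So (12) gives (11) with $\zeta=Cr$.

*Step 3: truncating the average.* For $|z|\le1$ we have $e^z\le1+z+z^2$, and for $z\in[0,1]$ we have $e^{-z}\le1-z/2$. Hence in round $t$ the function $B\log(e^{\pm\Psi_t/B}+e^{-t\tau/B})$ increases pointwise by at most $u_t^\pm$. Let $\bar\psi$ be $\Psi_K/K$ truncated to $[-\tau,\tau]$. Summing over rounds,

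$$
\frac1K\sum_tu_t^\pm\ge\pm\bar\psi-\frac{B\log2}K .
$$

Lemma 3 now gives, for all $l,l'$,

$$
\theta_l-\theta_{l'}-P_l\bar\psi+P_{l'}\bar\psi+\frac1{KB}\sum_t(P_l+P_{l'})\psi_t^2\le Cr .
$$

So the biases differ from one another by at most $Cr$. Taking $l=l'$ and using Jensen's inequality gives $P_l\bar\psi^2\lesssim nr^2$. Also $\operatorname{osc}(\bar\psi)\le2\tau\lesssim r/s$. Adjust the intercept as in case (a), now using Bernstein's inequality. With (9), this gives $\mathcal L(\widehat\varphi)\le Cr$.

*Step 4: computation.* Formula (3) is an expectation over $w$, $\sigma$ and a uniform index $i$. Its integrand has range at most $(2n+1)\kappa$. Replace it by the average over $n$ independent draws of $(w,\sigma,i)$. This leaves $\mathbb E(U-V)\varphi$ unchanged and adds $O(nr^2)$ to $\mathbb E\operatorname{Var}_U\varphi$, so (14) and (15) still hold. Each score now costs $O(n)$ calls to $T$ per evaluation, and there are $K$ scores. ∎

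### A.4 Theorem 3

Let $k=2\lceil s^2n^2\rceil$. Let $P_2$ be uniform on an unknown set $S\subset[k]$ of size $k/2$, and let $P_1$ be uniform on its complement. Take $Y=0$ in source 1 and $Y=1$ in source 2.

Let $I$ be the set of points seen in source 2. Let $T$ be the fraction of target records in $I$, multiplied by $k/(2|I|)$ and truncated at one. Before truncation and given $I$, the clean records contribute a term with mean $(1-s)\rho_2$ and variance at most $k/(2n|I|)$. Given its size, $I$ is uniform among subsets of $S$. So the contaminated records contribute a nonnegative term with mean at most $s$.

The expected number of repeats in source 2 is at most $n^2/k$, so $\Pr(|I|<n/2)\to0$. For large $n$, therefore,

$$
\mathbb E(T-\rho_2)^2\le\mathbb E|T-\rho_2|\le2s+\sqrt2\,s+o(1)\le4s .
$$

Now draw $S$ uniformly, and put $\xi_x=1$ on $S$ and $\xi_x=-1$ elsewhere. With $N'$ records per source, at most $2N'$ signs are revealed. The others share one posterior mean, and all signs sum to zero. Hence $\sum_x|\mathbb E(\xi_x\mid\text{data})|\le4N'$, which gives

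$$
\mathbb E\{(P_2-P_1)\widehat\varphi\mid\text{data}\}\le4N'\operatorname{osc}(\widehat\varphi)/k .
$$

Let $\mathcal E$ be the event $\operatorname{osc}(\widehat\varphi)\le1/(10s)$. If $\mathcal L(\widehat\varphi)\le1/10$ with probability at least $1-s$, then

$$
0.6\le0.8(1-s)-0.1\le\mathbb E\{\mathbf 1_{\mathcal E}(P_2-P_1)\widehat\varphi\}\le0.4N'/(sk).
$$

Thus $N'\ge1.5sk\ge3s^3n^2$. ∎

### A.5 Theorem 4

Constants here may depend on $\alpha$ and $d$.

**Lower bound.** Divide the cube into $J$ cells of side $h$. Let $b_j$ be a fixed small, smooth, compactly supported bump of mean zero, rescaled to cell $j$ and multiplied by $h^\alpha$. For independent uniform signs $\xi_j$, put

$$
p_1=1-\sum_j\xi_jb_j,\qquad p_2=1+\sum_j\xi_jb_j .
$$

For $\varepsilon\le\varepsilon_0$, we can choose $h^\alpha\asymp\varepsilon$ so that these pairs lie in $\mathcal P_\varepsilon$ and $p_l\ge1/2$. Then $J\asymp k$.

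Let $\bar\xi_j$ be the posterior mean of $\xi_j$ given $2N$ records per source. The likelihood factorizes over cells, and each record in cell $j$ moves the log odds of $\xi_j$ by $O(\varepsilon)$. Hence $J^{-1}\sum_j|\bar\xi_j|\lesssim\varepsilon N/k$ always. Flipping one sign changes the law of the data by $O(N\varepsilon^2/k)$ in Kullback–Leibler divergence. Pinsker's inequality then gives $\mathbb E\bar\xi_j^2\le2I(\xi_j;\text{data})\lesssim N\varepsilon^2/k$. Also $|\bar\xi_j|\le1$.

For any learner, let $S=\|\mathcal L(\widehat\varphi)\|$ under this prior. Then

$$
1-2S\le\mathbb E(P_2-P_1)\widehat\varphi=2\,\mathbb E\int\widehat\varphi\sum_j\bar\xi_jb_j .
$$

Constants may be subtracted from $\widehat\varphi$ in the integral, and Lebesgue measure equals $(P_1+P_2)/2$. We bound the integral once by the oscillation of $\widehat\varphi$ and once by its standard deviation. Cauchy–Schwarz gives

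$$
1-2S\lesssim\frac{\varepsilon S}s\min\Big\{1,\varepsilon\sqrt{\frac Nk},\frac{\varepsilon N}k\Big\},\qquad
1-2S\lesssim\varepsilon\sqrt n\,S\min\Big\{1,\varepsilon\sqrt{\frac Nk}\Big\}.
$$

Either $S\ge1/4$ or both left sides exceed $1/2$. In each case $S$ is at least a constant times the right side of (5). By (4), so is $\mathcal R(N)$.

**Upper bound.** We use a count-based score in the spirit of Gerber et al. (2023a). We may assume that $N$ is large, since otherwise (5) is of order one.

Take $J\asymp k$ cells of side $h$ with $h^\alpha\le\varepsilon/4$. Let $\delta_j$ be $J$ times the $(P_2-P_1)$-mass of cell $j$. Then $|\delta_j|\le2$ and $J^{-1}\sum_j|\delta_j|\ge\varepsilon/2$.

Use independent Poisson$(N/4)$ numbers of records from the first half of each source. They exceed the available half with probability $O(1/N)$. This adds $O(1/N)$ to the squared risk and can be ignored. Put $\lambda=N/(4J)$, $\nu=\min(1,\lambda)$ and $u=\max(1,\sqrt{8\lambda})$.

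Let $M_j$ be the count from source 2 minus the count from source 1 in cell $j$. The $M_j$ are independent, with means $\lambda\delta_j$ and variances at most $4\lambda$. On cell $j$, let $f$ equal $f_j$, the truncation of $M_j/u$ to $[-1,1]$. Then $\mathbb Ef_j^2\le4\nu$.

Suppose $\delta_j\ge0$; the other case is symmetric. Write $M_j=M^0+W$, with $M^0$ symmetric and $W\sim\text{Poisson}(\lambda\delta_j)$ independent of it. Chebyshev's inequality gives $\Pr(-u\le M^0\le0)\ge1/4$. Therefore

$$
\mathbb Ef_j\ge\tfrac14\,\mathbb E\min(1,W/u)\ge\tfrac14\big(1-\mathbb Ee^{-W/u}\big)\gtrsim\min(1,\lambda\delta_j/u).
$$

Let $\Gamma=(P_2-P_1)f=J^{-1}\sum_j\delta_jf_j$. Summing over the cells with $|\delta_j|\ge\varepsilon/4$,

$$
\mathbb E\Gamma\gtrsim\varepsilon\min\{1,\varepsilon\sqrt\lambda,\varepsilon\lambda\}.
\tag{16}
$$

Next, $\delta_j^2\operatorname{Var}f_j\lesssim\min(\lambda,1/\lambda)$. This is immediate if $\lambda\le1$ or $\lambda|\delta_j|\le2u$. Otherwise Chebyshev's inequality gives $\Pr(f_j\ne\operatorname{sign}\delta_j)\le16/(\lambda\delta_j^2)$. It follows that $\operatorname{Var}\Gamma\lesssim\nu/N$.

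Let $\widehat P_l$ be the empirical law of the second half of source $l$, and put $\widehat\Gamma=(\widehat P_2-\widehat P_1)f$. Then $\mathbb E(\widehat\Gamma-\mathbb E\Gamma)^2\lesssim\nu/N$. Let $T$ be $(T_f-\widehat P_1f)/\widehat\Gamma$ truncated to $[0,1]$, with $T=0$ if $\widehat\Gamma\le0$.

The supremum over replacements of $|T_f-\widehat P_1f-\rho_2\widehat\Gamma|$ has norm $\lesssim s+\sqrt{\nu/n}$. The event $\widehat\Gamma<\mathbb E\Gamma/2$ has probability $\lesssim\nu/\{N(\mathbb E\Gamma)^2\}$. Hence

$$
r_s(T)\lesssim\frac{s+\sqrt{\nu/n}}{\mathbb E\Gamma}.
$$

Substituting (16), and using $r_s(T)\le1$, gives (5). ∎
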